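# Short Proofs of Near Instance-Optimality in Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asi and Duchi showed that the local modulus of continuity of a statistic governs the error of estimating it privately on each dataset, and that the inverse sensitivity mechanism nearly attains this error. We give short proofs of their five theorems. The local minimax lower bounds for pure, approximate and Rényi privacy all follow from one inequality, obtained by running the mechanism on a dataset halfway between two competing instances. This also halves the exponent in the lower bound, so that it matches the upper bound. The guarantees for the mechanism all follow from one identity, which writes it as a mixture of uniform distributions. A few of the original statements need corrections, which we justify by counterexamples.

## 1 Introduction

We consider how accurately a differentially private mechanism can release a statistic $f(x)$ on a particular dataset $x$. Asi and Duchi [1] answer this in terms of how far $f$ can move when $k$ entries of $x$ change. Their central theorem characterizes the local minimax risk by this quantity. Four companion theorems give a similar lower bound for unbiased mechanisms and show that a single mechanism nearly meets both benchmarks.

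Two choices make the proofs short.

1. To compare two datasets, run the mechanism on a third dataset midway between them.
2. To analyze the inverse sensitivity mechanism, integrate over a sublevel set of its score, taken at a random level.

### 1.1 Setting, definitions, and contributions

Let $f:\mathcal X^n\to\mathcal T$, where $(\mathcal T,d)$ is a metric space, and let $d_{\rm ham}$ be Hamming distance. The loss is $L(s,t)=\ell(d(s,t))$, with $\ell:\mathbb R_+\to\mathbb R_+$ non-decreasing. A mechanism $M$ has risk $r_M(x)=\mathbb E\,L(M(x),f(x))$.

**Definition 1.** A mechanism $M$ is *$(\varepsilon,\delta)$-DP* if
$$\mathbb P(M(x)\in S)\le e^\varepsilon\,\mathbb P(M(x')\in S)+\delta$$
for all measurable $S$ whenever $d_{\rm ham}(x,x')\le1$. It is *$\varepsilon$-DP* if this holds with $\delta=0$. It is *$(\alpha,\eta)$-Rényi-DP* if the Rényi divergence satisfies $D_\alpha(M(x)\|M(x'))\le\eta$ for all such pairs.

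**Definition 2.** A mechanism $M$ is *$L$-unbiased* if $r_M(x)\le\mathbb E\,L(M(x),t)$ for all $x$ and $t$.

**Definition 3.** The *local minimax risk* of a family $\mathcal M$ and the *local modulus of continuity* are
$$\mathcal R(x;\mathcal M)=\sup_{x'}\inf_{M\in\mathcal M}\max\{r_M(x),r_M(x')\},\qquad 
\omega(x;k)=\sup_{d_{\rm ham}(x,x')\le k}d(f(x),f(x')).$$

#### 1.1.1 Contributions and outline

Our Theorems 1–5 correspond, in order, to the five theorems of [1]. No proof uses a result from that paper.

**Lower bounds.** The original proof of Theorem 2 combines two total variation lemmas with Le Cam's method. We replace all three by one application of group privacy at a midpoint (Lemma 1), and obtain a stronger bound. Theorem 1, originally three lemmas, becomes the integral of a pointwise inequality.

**Upper bounds.** The original proofs of Theorems 3–5 sum over the slices on which the score is constant. They also use an incomplete gamma estimate, one-sided moduli and summation by parts. We replace these steps by one identity (Lemma 2).

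**Corrections.** In a few places we add a side condition or change a remainder term. In each case the statement printed in [1] is false, as Appendix C shows.

**Notation.** When $x$ is fixed we write $\omega(k)=\omega(x;k)$. For real $u\ge0$ we have $\omega(u)=\omega(\lfloor u\rfloor)$, so $k$ always denotes a nonnegative integer. We set $\ell(\infty)=\sup\ell$. The global sensitivity is $\mathrm{GS}=\sup_x\omega(x;1)$, and $\mathcal M_\varepsilon$ is the family of $\varepsilon$-DP mechanisms.

### 1.2 Background and related work

Our lower bounds are packing arguments in the tradition of Hardt and Talwar [7]. The two-point version for neighboring datasets appears in Vadhan's survey [14]. Huang, Liang and Yi [8] and Dick et al. [4] use such arguments for other notions of instance optimality. Closest to the midpoint step is the work of D'Oliveira, Médard and Sadeghi [5], who find the optimal binary mechanisms on a path by solving recurrences. The halved exponent is implicit in their formulas.

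We keep three ideas from [1]: the reductions from Rényi privacy, the comparison of an unbiased mechanism's risks at nearby datasets, and the use of a two-output mechanism to bound $\mathcal R$ from above.

The inverse sensitivity mechanism is an exponential mechanism in the sense of McSherry and Talwar [10]. Writing a density as a mixture of uniform laws on its level sets is the idea behind slice sampling [12]. It is used to sample private mechanisms in [7] and by Kaplan, Sharir and Stemmer [9]. We use it to bound risk.

Short proofs of high-probability forms of Theorems 3 and 4 are already known; see Asi, Ullman and Zakynthinou [2] and Steinke [13]. Our argument for those two theorems is equivalent to that standard tail bound, and we claim no novelty for it. Durfee [6] gives a mechanism that improves on inverse sensitivity for sample-monotone functions. We know of no later proof of Theorem 2 or Theorem 5 in full.

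## 2 Instance-dependent lower bounds

### 2.1 Unbiased mechanisms and worst-case risk

We start with the analogue of the Cramér–Rao bound, which is proved in Appendix A.1.

**Theorem 1.** *If $M$ is $\varepsilon$-DP, then for every $k$,*
$$\sup_x r_M(x)\ge\sup_x\frac{\ell(\omega(x;k)/2)}{1+e^{k\varepsilon}}.$$
*If $M$ is also $L$-unbiased, then for every $x$ and $k$,*
$$r_M(x)\ge\frac{\ell(\omega(x;k)/2)}{1+e^{2k\varepsilon}}.$$

### 2.2 The local minimax risk

For the lower bounds in the main theorem, assume that $\ell$ is left-continuous or that the suprema defining $\omega(k)$ are attained. Put
$$c_k=e^{\lfloor k/2\rfloor\varepsilon}+e^{\lceil k/2\rceil\varepsilon}.$$

**Theorem 2.** *Fix $x\in\mathcal X^n$ and $\varepsilon>0$.*

*(a) For every $k$,*
$$\mathcal R(x;\mathcal M_\varepsilon)\ge \frac{\ell(\omega(k)/2)}{c_k}.$$

*(b) Let $0<\delta\le3/4$. Let $\mathcal M$ be the $(\varepsilon,\delta)$-DP mechanisms, or the $(\alpha,\varepsilon/2)$-Rényi-DP mechanisms with $\alpha\ge1+2\varepsilon^{-1}\log\frac1\delta$. Then for every $k\le\min\{\varepsilon^{-1}\log\frac1\delta,\ \delta^{-1/2}\}$,*
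$$\mathcal R(x;\mathcal M)\ge \frac{\ell(\omega(k)/2)}{4c_k}.$$

*(c) If $\mathcal M$ is the family of $(\alpha,2\varepsilon^2)$-Rényi-DP mechanisms with $\alpha\ge1$, then*
$$\mathcal R(x;\mathcal M)\ge\tfrac14\,\ell\big(\omega(\tfrac1{2\varepsilon})/2\big).$$

*(d) If $\ell(0)=0$ and $\mathcal M\supseteq\mathcal M_\eta$, then*
$$\mathcal R(x;\mathcal M)\le\max_{k\le n}\frac{\ell(\omega(k))}{1+e^{k\eta/2}}.$$

The proof is in Appendix A.2. Since $c_k\le2e^{k\varepsilon}$, parts (a)–(c) imply the three lower bounds of [1], whose coefficients are $\frac14e^{-k\varepsilon}$, $\frac18e^{-k\varepsilon}$ and $\frac18$.

Part (d) applies with $\eta=\varepsilon$ to pure and approximate privacy. An $\eta$-DP mechanism satisfies $D_\alpha\le\min\{\eta,\alpha\eta^2/2\}$ [3]. So (d) also applies to the Rényi family in (b) with $\eta=\varepsilon/2$, and to the family in (c) with $\eta=2\varepsilon/\sqrt\alpha$. The latter gives the printed upper bound whenever $\alpha\le4$.

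For $\varepsilon\le1$ we have $c_k\le3e^{k\varepsilon/2}$. If also $\ell(0)=0$, then
$$\tfrac13\max_{k\le n}\ell(\omega(k)/2)\,e^{-k\varepsilon/2}\ \le\ \mathcal R(x;\mathcal M_\varepsilon)\ \le\ \max_{k\le n}\ell(\omega(k))\,e^{-k\varepsilon/2}.$$
The exponents on the two sides agree, whereas in [1] they differ by a factor of two.

## 3 The inverse sensitivity mechanism

Fix a base measure $\mu$ on $\mathcal T$ and a smoothing radius $\rho\ge0$. Define
$$\mathrm{len}^\rho(x;t)=\min\{d_{\rm ham}(x,x'):d(f(x'),t)\le\rho\},\qquad\min\emptyset=\infty.$$
The *inverse sensitivity mechanism* has $\mu$-density proportional to $\exp(-\frac\varepsilon2\mathrm{len}^\rho(x;t))$. Changing one entry of $x$ changes $\mathrm{len}^\rho$ by at most $1$. The weight and the normalizer therefore each change by a factor of at most $e^{\varepsilon/2}$, and the mechanism is $\varepsilon$-DP.

Write $M_{\rm disc}$ for the case of finite $\mathcal T$, counting measure and $\rho=0$. Write $M_{\rm cont}$ for the case of $\mathcal T=\mathbb R$, Lebesgue measure, $\rho>0$ and bounded $f$. The next two theorems are proved together in Appendix B.1.

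**Theorem 3.** *Let $\mathcal T$ be finite, with diameter $d^\star$. For every $x$ and $k$,*
$$r_{M_{\rm disc}}(x)\le\ell(\omega(k))+\ell(d^\star)\,|\mathcal T|\,e^{-(k+1)\varepsilon/2}.$$

**Theorem 4.** *Suppose $\ell(a+b)\le\ell(a)+C_\ell b$ for all $a,b\ge0$. For every $x$ and $k$,*
$$r_{M_{\rm cont}}(x)\le\ell(\omega(k))+2C_\ell\rho\Big(1+\big(n\,\mathrm{GS}/\rho\big)^2e^{-(k+1)\varepsilon/2}\Big).$$

The statements in [1] use a real radius $u\ge0$. Take $k=\lfloor u\rfloor$ if $\varepsilon\le2$ and $k=\lceil u\rceil$ otherwise. In both cases $e^{-(k+1)\varepsilon/2}\le\frac2\varepsilon e^{-u\varepsilon/2}$. The radii used there,
$$u=\frac2\varepsilon\log\frac{2\ell(d^\star)|\mathcal T|}{\gamma\varepsilon}\qquad\text{and}\qquad u=\frac2\varepsilon\Big[\log\frac1\varepsilon+2\log\frac{n\,\mathrm{GS}}\rho\Big],$$
then give remainders of at most $\gamma$ and $6C_\ell\rho$, respectively.

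Increasing the privacy parameter by a logarithmic factor gives near instance-optimality.

**Corollary 1.** *Run the mechanism with privacy parameter $C\varepsilon$, where $C>0$. For $M_{\rm disc}$, let $\gamma>0$ and $C\ge2\log(\ell(d^\star)|\mathcal T|/\gamma)$. For $M_{\rm cont}$, with $\ell$ as in Theorem 4, let $\gamma=4C_\ell\rho$ and $C\ge4\log(n\,\mathrm{GS}/\rho)$. Then the risk at every $x$ is at most $\ell(\omega(1/\varepsilon))+\gamma$.*

*If moreover $\ell(2a)\le\kappa\,\ell(a)$ for all $a$, then for every $L$-unbiased $\varepsilon$-DP mechanism $M'$,*
$$\ell(\omega(1/\varepsilon))\le\kappa\min\big\{2e\,\mathcal R(x;\mathcal M_\varepsilon),\ (1+e^2)\,r_{M'}(x)\big\}.$$

*Proof.* Apply Theorems 1–4 with $k=\lfloor1/\varepsilon\rfloor$, for which $k\varepsilon\le1<(k+1)\varepsilon$. ∎

## 4 Sample-monotone functions

For a natural class of real-valued statistics, the logarithmic factor can be replaced by a measure of how fast the modulus grows.

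**Definition 4.** A function $f:\mathcal X^n\to\mathbb R$ is *sample-monotone* if $\mathrm{len}^0(x;s)\le\mathrm{len}^0(x;t)$ for every $x$ whenever $s$ lies between $f(x)$ and $t$.

Let $W(\eta)=(1-e^{-\eta})\sum_{k=1}^n\omega(k)e^{-k\eta}$.

**Theorem 5.** *Let $f$ be bounded, non-constant and sample-monotone, and let $p\ge1$. For every $x$,*
$$\mathbb E|M_{\rm cont}(x)-f(x)|^p\le2^{p+1}\,\frac{W(\varepsilon/4)}{W(\varepsilon/2)}\,\max_{1\le k\le n}\omega(k)^pe^{-k\varepsilon/4}+\gamma,$$
*where*
$$\gamma=2^{p-1}\rho^p+\frac{2^p\,\omega(n)^{p+1}e^{-(n+1)\varepsilon/2}}{2\rho+W(\varepsilon/2)}.$$

The proof is in Appendix B.2. The first two assumptions on $f$ only ensure that the mechanism and the ratio are defined. The leading term is exactly that of [1], and the remainder is a corrected form of theirs.

## A Proofs of lower bounds (Section 2)

We use group privacy. If $M$ is $(\varepsilon,\delta)$-DP and $d_{\rm ham}(z,x)\le i$, then applying Definition 1 $i$ times gives
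$$\mathbb P(M(z)\in S)\le e^{i\varepsilon}\,\mathbb P(M(x)\in S)+\delta\sum_{m=0}^{i-1}e^{m\varepsilon}.\tag{1}$$
When $\delta=0$, it follows that $\mathbb E\,g(M(z))\le e^{i\varepsilon}\,\mathbb E\,g(M(x))$ for every measurable $g\ge0$.

### A.1 Proof of Theorem 1

Choose datasets $x^m$ within distance $k$ of $x$ such that $d(f(x),f(x^m))\to\omega(k)$. By the triangle inequality, every $t\in\mathcal T$ satisfies
$$\ell(\omega(k)/2)\le L(t,f(x))+\liminf_m L(t,f(x^m)).$$
Set $t=M(x)$ and take expectations. Fatou's lemma and group privacy give
$$\ell(\omega(k)/2)\le r_M(x)+e^{k\varepsilon}\sup_m r_M(x^m),$$
which proves the first claim. If $M$ is unbiased, then
$$r_M(x^m)\le\mathbb E\,L(M(x^m),f(x))\le e^{k\varepsilon}r_M(x),$$
which proves the second. ∎

### A.2 Proof of Theorem 2

**Lemma 1.** *Let $M$ be $(\varepsilon,\delta)$-DP with $\varepsilon,\delta\ge0$, and let $d_{\rm ham}(x,x')\le k$. Put $h=\frac12d(f(x),f(x'))$ and $s_k=\sum_{m=0}^{k-1}e^{m\varepsilon/2}$. Then*
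$$c_k\max\{r_M(x),r_M(x')\}\ge(1-\delta s_k)\,\ell(h).$$

*Proof.* Choose a dataset $z$ within distance $\lfloor k/2\rfloor$ of $x$ and $\lceil k/2\rceil$ of $x'$. Let $A=\{t:d(t,f(x))\ge h\}$, and note that every $t\notin A$ has $d(t,f(x'))\ge h$. By (1),
$$\begin{aligned}
1&=\mathbb P(M(z)\in A)+\mathbb P(M(z)\notin A)\\
&\le e^{\lfloor k/2\rfloor\varepsilon}\,\mathbb P(M(x)\in A)+e^{\lceil k/2\rceil\varepsilon}\,\mathbb P(M(x')\notin A)+\delta\sum_{m=0}^{k-1}e^{\lfloor m/2\rfloor\varepsilon}.
\end{aligned}$$
The last sum is at most $s_k$. Multiply by $\ell(h)$, and use $\ell(h)\,\mathbb P(M(x)\in A)\le r_M(x)$ and $\ell(h)\,\mathbb P(M(x')\notin A)\le r_M(x')$. ∎

For parts (a)–(c), we apply the lemma and take the supremum over $x'$, which turns $\ell(h)$ into $\ell(\omega(k)/2)$.

**Part (a).** Take $\delta=0$.

**Part (b).** For $\alpha>1$, an $(\alpha,\eta)$-Rényi-DP mechanism is $(\eta+\frac{\log(1/\delta)}{\alpha-1},\delta)$-DP [11, Prop. 3]. Both families therefore consist of $(\varepsilon,\delta)$-DP mechanisms, and it suffices to show that $\delta s_k\le3/4$.

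For $k\le1$ this follows from $\delta\le3/4$. For $k\ge2$, pair the terms $m$ and $k-1-m$ of $s_k$, and use $a+b\le1+ab$ for $a,b\ge1$. Since $k^2\delta\le1$ and $\delta e^{k\varepsilon}\le1$,
$$\delta s_k\le\tfrac12\,k\delta\,(1+e^{k\varepsilon/2})=\tfrac12\Big(k\delta+\sqrt{k^2\delta\cdot\delta e^{k\varepsilon}}\Big)\le\tfrac12\big(\tfrac1k+1\big)\le\tfrac34.$$

**Part (c).** Since $D_1\le D_\alpha\le2\varepsilon^2$, Pinsker's inequality $\|P-Q\|_{\rm TV}\le\sqrt{D_1(P\|Q)/2}$ shows that the mechanism is $(0,\varepsilon)$-DP. With these parameters the lemma reads
$$2\max\{r_M(x),r_M(x')\}\ge(1-k\varepsilon)\,\ell(h).$$
Take $k=\lfloor1/(2\varepsilon)\rfloor$.

**Part (d).** Fix $x'$ and put $k=d_{\rm ham}(x,x')$ and $\sigma(a)=1/(1+e^{-a})$. On input $z$, output $f(x')$ with probability $\sigma\big(\eta(d_{\rm ham}(z,x)-k/2)\big)$, and otherwise output $f(x)$. This mechanism is $\eta$-DP, because $\log\sigma$ is $1$-Lipschitz and $1-\sigma(a)=\sigma(-a)$. At each of $x$ and $x'$ it makes the wrong choice with probability $1/(1+e^{k\eta/2})$, and the loss is then at most $\ell(\omega(k))$. ∎

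## B Proofs of upper bounds (Sections 3 and 4)

Fix $x$ and let $B_k=\{t:\mathrm{len}^\rho(x;t)\le k\}$. These sets increase with $k$ and equal $B_n$ for $k\ge n$. Every point of $B_k$ is within $\omega(k)+\rho$ of $f(x)$. Let $K$ be a geometric random variable with $\mathbb P(K\ge k)=e^{-k\varepsilon/2}$ for $k=0,1,\dots$

**Lemma 2.** *For every measurable $g\ge0$, the inverse sensitivity mechanism $M$ satisfies*
$$\mathbb E\,g(M(x))=\frac{\mathbb E\int_{B_K}g\,d\mu}{\mathbb E\,\mu(B_K)}.$$

*Proof.* The weight of $t$ is $\exp(-\frac\varepsilon2\mathrm{len}^\rho(x;t))=\mathbb P(t\in B_K)$. Apply Tonelli's theorem to the numerator and to the normalizer. ∎

### B.1 Proofs of Theorems 3 and 4

Suppose $L(\cdot,f(x))$ is at most $a$ on $B_k$ and at most $a+b$ on $B_n$, where $b\ge0$. Its integral over $B_K$ is then at most $a\,\mu(B_K)+b\,\mu(B_n)\mathbf 1\{K>k\}$. Lemma 2 gives
$$r_M(x)\le a+b\,\frac{\mu(B_n)}{\mu(B_0)}\,e^{-(k+1)\varepsilon/2}.$$

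For Theorem 3, take $a=\ell(\omega(k))$ and $b=\ell(d^\star)$. The ratio of measures is at most $|\mathcal T|$.

For Theorem 4, let $D=n\,\mathrm{GS}\ge\omega(n)$, and take $a=\ell(\omega(k))+C_\ell\rho$ and $b=C_\ell D$. The ratio of measures is at most $1+D/\rho$, and $D(1+D/\rho)\le\rho+2D^2/\rho$. ∎

The appendix of [1] also allows any base measure with $\mu(S)/\mu(B)\le\mathrm{diam}(S)/\rho$ for all sets $S$ and all balls $B$ of radius $\rho$. The same proof applies, with the bound on the ratio doubled.

### B.2 Proof of Theorem 5

By sample-monotonicity, $\{t:\mathrm{len}^0(x;t)\le k\}$ is an interval containing $f(x)$, so its length is at least $\omega(k)$. Hence $\mu(B_k)\ge\omega(k)+2\rho$, and
$$\mathbb E\,\mu(B_K)\ge2\rho+W(\varepsilon/2).$$
Since $B_k$ lies within $\omega(k)+\rho$ of $f(x)$,
$$\int_{B_k}|t-f(x)|^p\,dt\le\frac{2(\omega(k)+\rho)^{p+1}}{p+1}\le2^p\big(\omega(k)^{p+1}+\rho^{p+1}\big).$$
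Lemma 2 therefore gives
$$\mathbb E|M_{\rm cont}(x)-f(x)|^p\le2^{p-1}\rho^p+\frac{2^p\,\mathbb E\,\omega(K)^{p+1}}{2\rho+W(\varepsilon/2)}.$$

Let $H=\max_{1\le k\le n}\omega(k)^pe^{-k\varepsilon/4}$. For $k\le n$ we have $\omega(k)^{p+1}e^{-k\varepsilon/2}\le H\,\omega(k)e^{-k\varepsilon/4}$. Also $1-e^{-\varepsilon/2}\le2(1-e^{-\varepsilon/4})$. Splitting according to whether $K\le n$ gives
$$\mathbb E\,\omega(K)^{p+1}\le2H\,W(\varepsilon/4)+\omega(n)^{p+1}e^{-(n+1)\varepsilon/2}.$$
Substituting this into the previous display proves the theorem. ∎

## C Differences from the original statements

The proofs above do not depend on this appendix. Its examples show that the statements of [1] which we modified are false as printed. The 0–1 loss is $\ell(a)=\mathbf 1\{a>0\}$.

**Conditions on $\ell$ in Theorem 2.** Take $n=1$, $f$ the identity on $[0,1)$, $x=0$ and $\ell(a)=\mathbf 1\{a\ge1/2\}$. The constant output $x'/2$ has zero loss at both $x$ and $x'$. So $\mathcal R=0$, although $\ell(\omega(1)/2)=1$. The upper bound fails for $\ell\equiv1$, where $\mathcal R=1$.

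**Large $\delta$ in Theorem 2(b).** Take $n=1$, $f$ the identity on $\{0,1\}$, the 0–1 loss and $\delta=e^{-\varepsilon}$, so that $k=1$ is allowed. Publish $x$ with probability $\delta$ and a fair bit otherwise. This mechanism is $(0,\delta)$-DP and has risk $(1-\delta)/2$. That is below the printed bound $\delta/8$ when $\delta>4/5$.

For small $\delta$ the printed statement is true, but its proof has a gap that the midpoint closes. That proof uses $e^{-k\varepsilon}-k\delta e^{-\varepsilon}\ge\frac12e^{-k\varepsilon}$ over the whole range of $k$. The left side is negative for $\delta=1/100$, $k=10$ and $\varepsilon=\frac1{10}\log100$.

**The Rényi upper bounds in Theorem 2.** The printed theorem asserts (d) with $\eta=\varepsilon$ for both Rényi families. Take $f(x)=x_1x_2$ on $\{0,1\}^2$, $x=(0,0)$, the 0–1 loss and $\varepsilon=1/4$, so that $2\varepsilon^2=\varepsilon/2$. As $\alpha\to\infty$, the mechanisms in either family are uniformly $(\varepsilon/2+o(1),o(1))$-DP. Lemma 1 gives $\mathcal R\ge\frac12e^{-\varepsilon/2}-o(1)$. This eventually exceeds the printed bound $1/(1+e^\varepsilon)$.

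**Rounding in Theorems 3 and 4.** For large $\varepsilon$, the printed radius fails unless it is rounded up. Take $n=1$, $f$ the identity and $x=0$.

- On $\{0,1\}$ with the 0–1 loss, the printed radius is below $1$ whenever $\gamma>\frac4\varepsilon e^{-\varepsilon/2}$. The risk is $1/(1+e^{\varepsilon/2})$, which exceeds this threshold for $\varepsilon\ge8$.
- On $[0,D]$ with absolute loss, $\rho=1$ and $D^2=\frac\varepsilon2e^{\varepsilon/2}$, the printed radius is again below $1$. The risk grows like $\varepsilon/8$, so it is not $O(\rho)$.

The last sentence of the printed Theorem 4 also omits $\ell$ and the remainder. A constant $f$ shows that the remainder is needed.

**The remainder in Theorem 5.** The printed remainder is
$$2^p\rho+\frac{(2\omega(n))^{p+1}e^{-(n+1)\varepsilon/2}}{\rho+\sum_{k=1}^n\omega(k)e^{-k\varepsilon/2}}.$$
Ours is at most this expression once its first $\rho$ is replaced by $\rho^p$ and the sum is multiplied by $1-e^{-\varepsilon/2}$. The first change matters only for $\rho>1$, and letting $\rho\to\infty$ with $p>1$ shows that it is needed.

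For the second change, let $q=e^{-\varepsilon/2}$, $A=q^{-n}$ and $p=\rho=1$. Take
$$f(x)=\max_ix_i+A\min_ix_i\quad\text{on }[0,1]^n,\qquad x=0.$$
This function is sample-monotone by the intermediate value theorem. It has $\omega(k)=1$ for $1\le k<n$ and $\omega(n)=A+1$. The intervals $[-1,1]$, $(1,2]$ and $(2,A+2]$ receive weights $2$, $q$ and $1$, so the risk is at least $A/8$. As $n\to\infty$, the printed bound divided by $A$ tends to
$$\frac{4(1-q)}{1+\sqrt q}+\frac{4q(1-q)}{2-q}\le4\varepsilon.$$
The printed bound therefore fails for $\varepsilon<1/32$ and large $n$.
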